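# On Certifying a Subset of Inactive Variables in a Large Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative vector of length $N$ has at most $K$ nonzero ("active") entries. We ask how many nonadaptive linear observations are needed to prove, whatever the active set, that some $L$ entries are zero. Sums over disjoint pools do this with about $KN/(N-L)$ observations, and $2K+1$ observations can determine the whole vector. We show that there is no useful middle course. For every real $M\times N$ matrix with $K\le M\le 2K$, some active set leaves at most $N(1-K/M)$ entries certified, and disjoint pools attain this bound when $M$ divides $N$. Thus $2K$ observations cannot guarantee more than half of the population, while one more certifies every inactive variable. The converse rests on a structure theorem for arbitrary real matrices. For Boolean group tests, we show that disjoint pools remain asymptotically optimal up to $L=2N/3$, and are suboptimal beyond $L=3N/4$ in large populations.

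## I. Introduction

In group testing and compressive sensing, the observations depend on only $K$ of the $N$ input variables, called *active* or *defective*. Sharma and Murthy [1] pointed out that a user often wants only $L$ of the *inactive* variables. They compared an indirect approach, which first recovers the active set, with a direct search for inactive variables. Their bounds concern random designs and the average probability of error.

One of their motivating applications is the search for unoccupied radio spectrum. Received powers are nonnegative and additive, so a filter bank gives linear observations of a nonnegative sparse vector. Also, the two kinds of failure are unequal: finding too few free bands is an inconvenience, while transmitting in an occupied band causes harm. A band should therefore be declared free only when the observations prove it, even if $K$ was underestimated. This suggests the following question.

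*How many linear observations are needed to certify $L$ inactive variables, and for which $L$ is this cheaper than recovering the whole signal?*

*Related work:* Tractable algorithms for the problem of [1], including uniform recovery guarantees, appear in [2]. Yoo et al. [3] analyze thresholding rules for finding zeros from linear observations. In Boolean group testing, clearing most non-defective items in the worst case is the subject of selectors and list-disjunct matrices [4], [5], for which order-wise bounds are known. McMorrow and Scarlett [6] find the optimal rate for one-sided recovery with a random defective set, when almost all non-defective items must be cleared.

For linear observations, the two extreme values of $L$ have been studied in convex geometry. The case $L=N-K$ corresponds to neighborly polytopes, and requires exactly $\min\{N,2K+1\}$ observations [7]–[9]. The case $L=1$ corresponds to almost neighborly configurations. The closest earlier result is due to Nill and Padrol [10]. In the language of Section II, they show that a matrix of rank $r$ has $3\kappa-2r$ disjoint pools if $\kappa$ active variables are needed to meet all its pools, and they conjecture $2\kappa-r$. We know of no earlier sharp bound for intermediate $L$.

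The contributions of this paper are as follows.

1. We prove a structure theorem for arbitrary real matrices. After a fixed number of variables have been spent, an adversary can spoil any chosen members of a family of disjoint pools with one active variable each (Theorem 1).
2. We deduce that the largest fraction of a population that $M$ observations can be guaranteed to certify is exactly $1-K/M$ for $K\le M\le2K$. We also identify the matrices attaining it when $K<M<2K$ (Theorem 2).
3. We determine the asymptotic number of Boolean tests needed to clear any fraction $\alpha\le 2/3$ of the population (Theorem 3).

Section II gives the model. Sections III and IV state the sufficient and necessary conditions, and Section V treats group testing. The proofs are in Section VI, and Section VII concludes.

**Notation:** Let $[N]=\{1,\dots,N\}$. The columns of $\mathbf X$ are $x_1,\dots,x_N$. For $F\subseteq[N]$, let $V_F=\operatorname{span}\{x_j:j\in F\}$ and $\operatorname{rk}F=\dim V_F$. For $z\in\mathbb R^N$, let $\operatorname{neg}z=\{j:z_j<0\}$ and $b(z)=\sum_j\operatorname{sgn}z_j$, where $\operatorname{sgn}0=0$.

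## II. Problem Setup

Let $K\ge1$ and $1\le L\le N-K$. The signal is $s\in\mathbb R^N_{\ge0}$, and its active set is $S=\operatorname{supp}s$. We observe $y=\mathbf Xs$, where $\mathbf X\in\mathbb R^{M\times N}$ is fixed in advance and may have entries of either sign.

Variable $i$ is *certified* if $s'_i=0$ for every $s'\ge0$ with $\mathbf Xs'=y$. We call $\mathbf X$ a *$(K,L)$-design* if at least $L$ variables are certified whenever $|S|\le K$. Let $M^*(N,K,L)$ be the least number of rows of such a design.

Certificates have a simple description. A *pool* of $\mathbf X$ is a nonempty set $\{j:f(x_j)>0\}$, where $f$ is a linear functional that is nonnegative on every column. Since $f(y)=0$ exactly when this set contains no active variable, a pool is a group test that can be computed from $y$. Let $Z(S)$ be the union of the pools disjoint from $S$, and put $\operatorname{cl}(S)=[N]\setminus Z(S)$.

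**Lemma 1.** *The set of certified variables is $Z(S)$. Moreover, some $s'\ge0$ with $\mathbf Xs'=y$ has support exactly $\operatorname{cl}(S)$.*

This is standard linear programming duality; see Appendix A.

The requirement of a certificate is forced by mild robustness conditions. Let $i\in\operatorname{cl}(S)$ and take $s'$ as in the lemma. By Carathéodory's theorem applied to $y-s_i'x_i$, some signal with at most $M+1$ active variables, including $i$, produces $y$. The signals $(1-\epsilon)s+\epsilon s'$ also produce $y$. Our lower bounds on $M^*$ therefore apply to any decoder that stays correct with up to $2K+1$ active variables, and to any decoder that stays correct on nonnegative signals arbitrarily close to $K$-sparse ones.

## III. Sufficient Number of Observations

Both schemes in this section are classical.

### A. Scheme 1: Recover the Active Set

Take $x_j=(1,j,\dots,j^{2K})^T$, as in [7], [9]. If $|S|\le K$, the polynomial $\prod_{i\in S}(t-i)^2$ shows that $[N]\setminus S$ is a pool. Hence $2K+1$ observations certify every inactive variable.

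### B. Scheme 2: Sum over Disjoint Pools

Let $q=\lfloor (N-L)/K\rfloor$. Split $Kq+L$ of the variables into $K+\lceil L/q\rceil$ groups of size at most $q$, and observe the sum over each group. The groups meeting $S$ contain at most $Kq$ variables, so at least $L$ are certified.

Together, the two schemes give
$$M^*(N,K,L)\le\min\{2K+1,\;K+\lceil L/q\rceil\}.\tag{1}$$

## IV. Necessary Number of Observations

A general matrix has many overlapping pools. Activating one member of a pool need not prevent its other members from being certified through other pools. The next theorem says that this difficulty can be removed at a fixed cost $h$, and that each unit of this cost uses up two units of rank.

**Theorem 1.** *For every real matrix $\mathbf X$, there are integers $h,m\ge0$ and pairwise disjoint pools $P_1,\dots,P_m$ such that*
$$2h+m\le\operatorname{rank}\mathbf X,$$
*and such that for every $J\subseteq[m]$ there is a set $S$ with*
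$$|S|\le h+|J|\qquad\text{and}\qquad Z(S)\subseteq\bigcup_{i\notin J}P_i .\tag{2}$$

*Proof:* See Section VI-A.

The special case $J=[m]$ gives $\kappa\le h+m$, and hence the count $m\ge2\kappa-r$ proposed in [10]. A count of pools does not by itself bound the number of certified variables. What we need is the freedom to choose $J$, which lets the adversary attack the largest pools.

**Theorem 2.** *If a $(K,L)$-design has $M\le2K$ rows, then*
$$L\le N\left(1-\frac KM\right).\tag{3}$$
*If $M<2K$ and equality holds, then after invertible row operations the rows of $\mathbf X$ are nonnegative, and their supports partition $[N]$ into $M$ sets of equal size.*

*Proof:* See Section VI-B.

**Corollary 1.** *We have $M^*(N,K,L)\ge\min\{2K+1,\lceil KN/(N-L)\rceil\}$. Equality holds whenever $L>N/2$, and whenever $K$ divides $N-L$. In the remaining cases, $M^*$ exceeds this bound by at most $\lceil K/q\rceil$, which equals $1$ if $N\ge2K^2$.*

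Several consequences follow.

(a) If $K\to\infty$, $K=o(N)$ and $L/N\to\alpha\in(0,1)$, then
$$M^*=(1+o(1))\,K\min\left\{\frac1{1-\alpha},\,2\right\}.$$
A direct search saves a constant fraction of the observations exactly when $\alpha<1/2$. For $L>N/2$ it does not save a single observation, at any finite size.

(b) If the variables carry nonnegative weights, such as bandwidths, the same proof gives (3) with $L$ and $N$ replaced by the certified weight and the total weight.

(c) Suppose that up to $E$ observations may be corrupted arbitrarily, and that the decoder must still never name an active variable. Then the optimal number of observations is exactly $M^*+2E$; see Appendix C.

## V. Certifying Non-Defective Items via Group Testing

Now let each observation be a noiseless Boolean OR. An item is *cleared* if it lies in a negative test. Let $M_B^*(N,K,L)$ be the least number of nonadaptive tests that clear at least $L$ items for every defective set of size at most $K$.

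Scheme 2 uses only Boolean outcomes. Conversely, every nonempty test is a pool of the test matrix viewed over $\mathbb R$, so $M_B^*\ge M^*$. Thus, for $\alpha\le 1/2$, arbitrary real coefficients and exact real outcomes give no asymptotic advantage over Boolean tests. Beyond that point the two models separate.

**Theorem 3.** *Let $K\to\infty$, $K=o(N)$ and $L/N\to\alpha$.*

*(a) If $0<\alpha\le2/3$, then $M_B^*=(1+o(1))K/(1-\alpha)$.*

*(b) If $3/4<\alpha<1$ and $K^2=o(N)$, then $M_B^*\le(2+o(1))K/\sqrt{1-\alpha}$, so disjoint pools are suboptimal.*

*Proof:* See Section VI-C.

**Table I.** Limiting number of observations per active variable, for $K\to\infty$ and $K=o(N)$.

| Fraction certified | Linear observations | Boolean tests |
|---|---|---|
| $0<\alpha\le1/2$ | $1/(1-\alpha)$ | $1/(1-\alpha)$ |
| $1/2<\alpha\le2/3$ | $2$ | $1/(1-\alpha)$ |
| $2/3<\alpha<1$ | $2$ | not determined here |

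## VI. Proofs of the Main Results

### A. Proof of Theorem 1: The Structure of a Design

*1) Preliminaries.* Let $\mathbf X/F$ consist of the columns outside $F$, taken modulo $V_F$. Its rank is $\operatorname{rank}\mathbf X-\operatorname{rk}F$, and its pools are exactly the pools of $\mathbf X$ disjoint from $F$. We use two facts.

**(P1)** If $F\subseteq\operatorname{cl}(S)$, $\mathbf Xz\in V_F$ and $\operatorname{neg}z\subseteq S$, then $\operatorname{supp}z\subseteq\operatorname{cl}(S)$.

Indeed, let $f$ be nonnegative on all columns and zero on those in $S$. Then $f$ vanishes on $V_F$, so $0=f(\mathbf Xz)=\sum_{z_j>0}z_jf(x_j)$.

**(P2)** If $F\subseteq\operatorname{cl}(S_0)$ and $S'\cap F=\emptyset$, then $Z_{\mathbf X}(S_0\cup S')\subseteq Z_{\mathbf X/F}(S')$.

This holds because a pool that avoids $S_0$ avoids $F$.

Call $\mathbf X$ *reducible* if some $S$ has $\operatorname{cl}(S)\ne\emptyset$ and $\operatorname{rk}\operatorname{cl}(S)\ge2|S|$. An irreducible matrix satisfies
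$$\operatorname{rk}\operatorname{cl}(S)\le2|S|-1\quad\text{whenever }\operatorname{cl}(S)\ne\emptyset .\tag{4}$$
In particular $\operatorname{cl}(\emptyset)=\emptyset$, so no column is zero. Condition (4) is the conic form of Bayer's weak neighborliness [11].

Consider the space of vectors $z$ that vanish on $F$ and satisfy $\mathbf Xz\in V_F$. An *ear* of $F$ is a nonzero member of this space with minimal support, that is, a circuit of $\mathbf X/F$. By elementary linear algebra, the ears span the space. A nonzero member $z$ is an ear if and only if every member supported in $\operatorname{supp}z$ is a multiple of $z$. In that case
$$\operatorname{rk}(F\cup\operatorname{supp}z)=\operatorname{rk}F+|\operatorname{supp}z|-1.\tag{5}$$

We will grow a pool by adding ears, by analogy with the odd ear decompositions of matching theory [12]. In a graph, parity tells which ears can be added. For a general matrix we construct a linear functional that does this, using the following lemma.

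**Lemma 2.** *Let $\ell_0,\dots,\ell_{2e+1}$ be affine functions of $t\in\mathbb R$, half with slope $1$ and half with slope $-1$. Let $\sigma$ be their constant sum, and let $g(t)=\sum_j\operatorname{sgn}\ell_j(t)$.*

*(a) If $\sigma\ge0$, then at some $t$ at most $e$ of the functions are negative.*

*(b) If $g(t)=\beta$ at every $t$ where one of $\ell_1,\dots,\ell_{2e+1}$ vanishes, then $\operatorname{sgn}\sigma=\operatorname{sgn}\beta$.*

The proof is in Appendix B.

*2) Growing a pool.* A *block of order $k$* is a set $F$, together with a linear functional $\varphi$ on $V_F$, such that:

- **(B1)** $\operatorname{rk}F=2k-1$, and $F\subseteq\operatorname{cl}(S_F)$ for some $S_F\subseteq F$ of size $k$.
- **(B2)** $\varphi(x_j)>0$ for all $j\in F$.
- **(B3)** $b(z)=\operatorname{sgn}\varphi(\mathbf Xz)$ for every ear $z$ of $F$.
- **(B4)** Every $v\in V_F$ with $\varphi(v)\ge0$ is a linear combination of the columns in $F$ with at most $k-1$ negative coefficients.

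Applying (B4) to $v+tx_j$, with $j\in F$ and $t$ large, shows that *every* $v\in V_F$ is such a combination with at most $k$ negative coefficients.

**Proposition 1.** *An irreducible matrix with $N\ge1$ columns has a block $(F,\varphi)$ such that $\varphi$ extends to a functional vanishing on all columns outside $F$. In particular, $F$ is a pool.*

*Proof.* *Step 1: If $F$ satisfies (B1), then $|b(z)|\le1$ for every ear $z$ of $F$.* Let $n=|\operatorname{supp}z|$ and $p=|\operatorname{neg}z|$. By (P1), $F\cup\operatorname{supp}z\subseteq\operatorname{cl}(S_F\cup\operatorname{neg}z)$. Then (4) and (5) give
$$(2k-1)+(n-1)\le2(k+p)-1,$$
that is, $b(z)=n-2p\le1$. The same argument applies to $-z$.

*Step 2: A singleton is a block.* Take $F=\{i\}$, $k=1$ and $\varphi(x_i)=1$. Only (B3) needs proof. Let $z$ be an ear with $\mathbf Xz=cx_i$, and let $w$ agree with $z$ except that $w_i=-c$. Then $\mathbf Xw=0$.

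Since $z$ is an ear and $x_i\ne0$, every dependency supported in $\operatorname{supp}w$ is a multiple of $w$. Hence $\operatorname{rk}\operatorname{supp}w=|\operatorname{supp}w|-1$. By (P1), $\operatorname{supp}w\subseteq\operatorname{cl}(\operatorname{neg}w)$, so (4) gives $b(w)\le0$. Likewise $b(-w)\le0$. Thus $b(w)=0$, and $b(z)=\operatorname{sgn}c$.

*Step 3: A block that has an ear $z$ with $b(z)\neq0$ can be enlarged.* By (B3), we may scale $z$ so that $b(z)=1$ and $\varphi(\mathbf Xz)=1$. Let $D=\operatorname{supp}z$. Then $|D|=2e+1$, where $e=|\operatorname{neg}z|$. We show that $F'=F\cup D$ is a block of order $k+e$.

Property (B1) follows from (5) and (P1), with $S_{F'}=S_F\cup\operatorname{neg}z$.

Write $u\in V_{F'}$ as $u=\mathbf Xc+v$, with $c$ supported in $D$ and $v\in V_F$. Since $z$ is an ear, the representations of this form are exactly
$$u=\mathbf X(c+tz)+(v-t\mathbf Xz),\qquad t\in\mathbb R.\tag{6}$$
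Associate with $u$ the $2e+2$ functions
$$\ell_0(t)=\varphi(v-t\mathbf Xz)=\varphi(v)-t,\qquad \ell_j(t)=\frac{c_j+tz_j}{|z_j|}\quad(j\in D).$$
Half of them have slope $1$ and half have slope $-1$, so their sum does not depend on $t$. Therefore
$$\varphi'(u)=\varphi(v)+\sum_{j\in D}\frac{c_j}{|z_j|}$$
is a well-defined linear functional on $V_{F'}$. It extends $\varphi$, and $\varphi'(x_j)=1/|z_j|$ for $j\in D$. This proves (B2).

For (B4), let $\varphi'(u)\ge0$, and take $t$ from Lemma 2(a) in (6). If $\ell_0(t)\ge0$, there are at most $e$ negative coefficients on $D$, and the term in $V_F$ needs at most $k-1$. If $\ell_0(t)<0$, there are at most $e-1$ on $D$, and the term in $V_F$ needs at most $k$. The total is at most $k+e-1$ in both cases.

For (B3), let $\zeta$ be an ear of $F'$ and take $u=\mathbf X\zeta$. Let $t$ be a zero of $\ell_j$ for some $j\in D$, and put
$$w=\zeta-(c+tz).$$
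Then $w$ is nonzero, it vanishes on $F\cup\{j\}$, and $\mathbf Xw=v-t\mathbf Xz\in V_F$.

We claim that $w$ is an ear of $F$. Suppose $w'$ is supported in $\operatorname{supp}w$ and $\mathbf Xw'\in V_F$. The part of $w'$ outside $F'$ is supported in $\operatorname{supp}\zeta$ and is mapped into $V_{F'}$, so it equals $\lambda\zeta$ for some $\lambda$. Then $w'-\lambda w$ is supported in $D\setminus\{j\}$ and is mapped into $V_F$. It is zero by the minimality of $D$, which proves the claim.

Applying (B3) for $F$ to $w$ gives
$$b(\zeta)-\sum_{i\in D}\operatorname{sgn}\ell_i(t)=\operatorname{sgn}\ell_0(t).$$
Thus $g(t)=b(\zeta)$ at every such $t$. By Lemma 2(b) and Step 1 for $F'$,
$$\operatorname{sgn}\varphi'(\mathbf X\zeta)=\operatorname{sgn}b(\zeta)=b(\zeta).$$
This proves (B3) for $F'$.

*Step 4.* Take a block with $|F|$ as large as possible. By Step 3 and (B3), $\varphi(\mathbf Xz)=0$ for every ear $z$ of $F$. Since the ears span, $\varphi$ vanishes on $V_F\cap V_{[N]\setminus F}$. It therefore extends to a functional that is zero on $V_{[N]\setminus F}$. ∎

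*3) The induction.* We prove Theorem 1 by induction on the number of columns. With no columns, take $h=m=0$.

Suppose $\mathbf X$ is reducible, with witness $S_0$, and put $F=\operatorname{cl}(S_0)$. Apply the theorem to $\mathbf X/F$, obtaining $h'$ and $m$ pools. Keep these pools and set $h=h'+|S_0|$. The rank bound holds because $\operatorname{rk}F\ge2|S_0|$. By (P2), adding $S_0$ to each set supplied by induction gives (2).

Suppose instead that $\mathbf X$ is irreducible. Take the block $(F,\varphi)$ of Proposition 1, of order $k$. Apply the theorem to $\mathbf X/F$, obtaining $h'$ and pools $P_1,\dots,P_{m-1}$. Put
$$P_m=F,\qquad h=h'+k-1.$$
Then $2h+m=(2h'+m-1)+(2k-1)\le\operatorname{rank}\mathbf X$.

Given $J\subseteq[m]$, let $S'$ be the set supplied by induction for $J\setminus\{m\}$. If $m\in J$, then $S=S_F\cup S'$ has size at most $k+h'+|J|-1=h+|J|$, and (2) follows from (P2).

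If $m\notin J$, we can afford only $k-1$ active variables in $F$. Let $s$ be the indicator vector of $S'$. Lemma 1, applied to $\mathbf X/F$, gives $s'\ge0$ with support $\operatorname{cl}_{\mathbf X/F}(S')$ such that $z=s'-s$ satisfies $\mathbf Xz\in V_F$. Since $z$ vanishes on $F$, Proposition 1 gives $\varphi(\mathbf Xz)=0$. By (B4), $-\mathbf Xz=\mathbf Xc$ for some $c$ supported in $F$ with $|\operatorname{neg}c|\le k-1$.

Put $S=S'\cup\operatorname{neg}c$, so that $|S|\le h+|J|$. We have $\mathbf X(z+c)=0$ and $\operatorname{neg}(z+c)\subseteq S$. By (P1),
$$\operatorname{cl}_{\mathbf X}(S)\supseteq S'\cup\operatorname{supp}z\supseteq\operatorname{cl}_{\mathbf X/F}(S').$$
Hence $Z_{\mathbf X}(S)\subseteq P_m\cup Z_{\mathbf X/F}(S')$, which gives (2). ∎

### B. Proofs of Theorem 2 and Corollary 1: Necessary Number of Observations

Take $h$, $m$ and the pools from Theorem 1. Since $2h\le M\le2K$, we have $h\le K$. If $m\le K-h$, the choice $J=[m]$ gives an active set of size at most $K$ with nothing certified, contrary to $L\ge1$. Hence
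$$0\le K-h<m\le M-2h.$$

Let $J$ index the $K-h$ largest pools. Then (2) gives an active set of size at most $K$, and
$$\frac LN\le\frac1N\sum_{i\notin J}|P_i|\le1-\frac{K-h}{m}\le1-\frac{K-h}{M-2h}=1-\frac KM-\frac{h(2K-M)}{M(M-2h)}.$$
This proves (3).

If $M<2K$, equality in (3) forces $h=0$, and then $m=M$. Equality in the second inequality forces the pools to cover $[N]$ and have equal sizes. Their functionals give $M$ nonnegative vectors in the row space with disjoint supports, and these form a basis of it. This proves Theorem 2.

The lower bound in Corollary 1 is a rearrangement of (3). If $L>N/2$, it equals $2K+1$ and so matches (1). Since $KN/(N-L)=K+KL/(N-L)$, it also matches (1) when $q=(N-L)/K$. Finally, for $L\le N/2$,
$$0\le\frac Lq-\frac{KL}{N-L}=\frac{KL}{N-L}\left(\frac{N-L}{Kq}-1\right)<\frac Kq,$$
which gives the stated gap. ∎

### C. Proof of Theorem 3: Group Testing

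*(a)* Scheme 2 gives the upper bound, and Corollary 1 gives the lower bound for $\alpha\le1/2$. Let $1/2<\alpha\le2/3$, and suppose that $M/K\to\gamma<1/(1-\alpha)$ along a sequence of designs. Fix $c$ with
$$\max\{2,\gamma\}<c<1/(1-\alpha)\le3.$$
We construct a random defective set that leaves each item uncleared with probability at least $1/c$.

Discard the empty tests. While some item lies in at least three remaining tests, make it defective and discard those tests. This uses at most $1/c$ defectives per discarded test.

Form a graph on the remaining tests, joining two tests if they share an item. Every item now lies in no remaining test, in one vertex, or in both ends of an edge. *Choosing* an edge means making one such item defective.

Partition the non-isolated vertices into stars with at least two vertices each; a minimal edge cover provides such a partition. Take one that minimizes the sum of the squared numbers of vertices. Call a star a *pair* if it has two vertices, a *triangle* if it has three mutually adjacent vertices, and *large* otherwise. Make the following choices independently.

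- For each isolated vertex, make one of its items defective with probability $1/c$.
- For each star with $a$ vertices, draw a number in $\{\lfloor a/c\rfloor,\lceil a/c\rceil\}$ with mean $a/c$. Choose that many of its edges uniformly at random, allowing all three edges of a triangle.

This is possible since $\lceil a/c\rceil\le a-1$. When $a\ge3$, at least one edge is chosen. The probability that a vertex is made positive by the choices in its own star is:

- $2/c$ in a pair;
- at least $2/3$ in a triangle;
- $1$ at the center of a large star;
- $a/((a-1)c)$ at a leaf of a large star.

Each of these is at least $1/c$. It remains to check that both ends of any edge $uv$ are positive with probability at least $1/c$.

1. If $u$ or $v$ is the center of a large star, this is immediate.
2. If $u$ and $v$ lie in the same pair or triangle, the edge itself is chosen with probability at least $1/c$.
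3. Suppose $u$ lies in a pair and $v$ lies in another star. Then $v$ is not a leaf of a star with at least four vertices, since attaching $v$ to $u$ would lower the sum of squares. So $v$ is made positive with probability at least $1/2$, independently of $u$. The product is at least $1/c$.
4. In the remaining case, both $u$ and $v$ may be regarded as leaves of stars with at least three vertices, after re-centering triangles. If they share a star, it has at least four vertices. Detaching them to form a new pair lowers the sum of squares, so this case does not occur.

The total number of selections has mean at most $M/c$ and variance at most $M/4$. Since $\gamma<c$, Chebyshev's inequality shows that it is at most $K$ with probability $1-o(1)$. The expected uncleared fraction is then at most $1-\alpha+o(1)$. It is also at least $1/c>1-\alpha$, a contradiction.

*(b)* Use the classical array design. Spread the items evenly over an $n\times n$ array of cells, and test each row and each column. At most $K^2\lceil N/n^2\rceil$ items remain uncleared. For fixed $\epsilon>0$ and $n=\lceil(1+\epsilon)K/\sqrt{1-\alpha}\rceil$, this is eventually at most $N-L$. Finally, $2/\sqrt{1-\alpha}<1/(1-\alpha)$ when $\alpha>3/4$. ∎

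## VII. Conclusions

For nonnegative signals, the comparison between direct and indirect search proposed in [1] has a sharp worst-case answer. Up to half of the population, sums over disjoint pools are optimal among all real matrices, apart from rounding. Beyond half, certifying a subset costs exactly as much as recovering the signal.

Two gaps remain. When $L\le N/2$ and $K$ does not divide $N-L$, Corollary 1 leaves a rounding gap of up to $\lceil K/q\rceil$, which can be a constant fraction of $M^*$ if $K$ is proportional to $N$. For Boolean tests, the point at which disjoint pools first cease to be optimal is located only within $[2/3,3/4]$. We have not treated random active sets, or decoders that may rely on the bound $K$ holding exactly.

## Appendix

### A. Proof of Lemma 1

Let $f$ define a pool disjoint from $S$. Any $s'\ge0$ with $\mathbf Xs'=y$ satisfies $\sum_js'_jf(x_j)=f(y)=0$, so it vanishes on that pool.

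Conversely, suppose $\max\{s'_i:\mathbf Xs'=y,\ s'\ge0\}=0$. Linear programming duality gives $f$ with $f(x_j)\ge0$ for all $j$, $f(x_i)\ge1$ and $f(y)=0$. Its pool contains $i$ and avoids $S$.

For the last claim, choose for each $i\in\operatorname{cl}(S)$ a nonnegative solution that is positive at $i$, and average these solutions with $s$. ∎

### B. Proof of Lemma 2

*(a)* Write the functions as $t-a_i$ and $d_i-t$, where $a_1\le\dots\le a_{e+1}$ and $d_1\le\dots\le d_{e+1}$. Since $\sigma=\sum_i(d_i-a_i)\ge0$, some $i$ has $a_i\le d_i$. At $t=a_i$, at most $e+1-i$ increasing functions and at most $i-1$ decreasing functions are negative.

*(b)* The step function $g$ vanishes for large $|t|$, and at every point it equals the average of its one-sided limits. Since $\int_{-T}^T\operatorname{sgn}(a\pm t)\,dt=2a$ for $T>|a|$, we have $\int g=2\sigma$.

Let $t_0$ be the zero of $\ell_0$. At every other zero of one of the functions, the one-sided limits of $g$ sum to $2\beta$. Moving toward $t_0$ from either end of the line, we see that $g$ takes only the values $0$ and $2\beta$ on the open intervals between zeros. The one-sided limits also sum to $2\beta$ at the zero of $\ell_1$, even if this zero is $t_0$. So the value $2\beta$ is taken on some interval, and $\int g$ has the sign of $\beta$. ∎

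### C. Corrupted Observations

For sufficiency, multiply an optimal design on the left by an $(M^*+2E)\times M^*$ Vandermonde matrix with distinct nodes. This is a real Reed–Solomon code, and it corrects $E$ errors.

For necessity, delete $\min\{M,2E\}$ rows of a design that tolerates $E$ errors, obtaining $\mathbf X'$. Given a $K$-sparse $s\ge0$, take $s'$ from Lemma 1 for $\mathbf X'$. The vectors $\mathbf Xs$ and $\mathbf Xs'$ differ in at most $2E$ entries, so some observation vector is within $E$ entries of both. On it the decoder must name $L$ variables, none of them in $\operatorname{supp}s'$. Thus $\mathbf X'$ is a $(K,L)$-design, and $M\ge M^*+2E$. ∎

## References

[1] A. Sharma and C. R. Murthy, "On finding a subset of non-defective items from a large population," arXiv:1307.8240.

[2] A. Sharma and C. R. Murthy, "Computationally tractable algorithms for finding a subset of non-defective items from a large population," arXiv:1502.04169.

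[3] J. Yoo, Y. Xie, A. Harms, W. U. Bajwa, and R. Calderbank, "Finding zeros: Greedy detection of holes," arXiv:1303.2048.

[4] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, 2005.

[5] P. Indyk, H. Q. Ngo, and A. Rudra, "Efficiently decodable non-adaptive group testing," in *Proc. SODA*, 2010.

[6] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374.

[7] D. Gale, "Neighborly and cyclic polytopes," in *Proc. Sympos. Pure Math.*, vol. 7, 1963.

[8] B. Grünbaum, *Convex Polytopes*, 2nd ed. Springer, 2003, ch. 7.

[9] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[10] B. Nill and A. Padrol, "The degree of point configurations: Ehrhart theory, Tverberg points and almost neighborly polytopes," arXiv:1209.5712.

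[11] M. M. Bayer, "Equidecomposable and weakly neighborly polytopes," *Israel J. Math.*, vol. 81, 1993.

[12] L. Lovász and M. D. Plummer, *Matching Theory*. North-Holland, 1986.
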